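# A Short Proof of the Regret Bound for Equality-Minded Treatment Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitagawa and Tetenov showed that a treatment rule maximizing estimated rank-dependent social welfare has expected regret of order $\sqrt{v/n}$, where $v$ is the VC-dimension of the policy class. Outcomes may be unbounded, and the propensity score weights may be normalized or not. This paper gives a short, self-contained proof of the whole theorem. Its probabilistic content reduces to one entropy calculation, which uses no covering numbers or packing bounds. Normalization is then handled by a deterministic inequality. The resulting bounds have explicit constants, hold at every sample size, contain no exponential remainder, and depend on the overlap constant $\kappa$ through $\kappa^{-1/2}$ in place of $\kappa^{-1}$. This dependence is minimax optimal.

**Keywords:** Treatment choice, Rank-dependent welfare, Regret, VC-dimension, Entropy

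## 1 Introduction

A planner who uses an experiment to decide whom to treat may care about how outcomes are distributed as well as about their mean. Rank-dependent *social welfare functions (SWFs)*, such as the Gini SWF, express this concern by giving more weight to those who are worse off. Kitagawa and Tetenov (2018b), henceforth KT, study *empirical welfare maximization (EWM)* for these objectives. Their main result, Theorem 3.1, bounds the expected welfare loss of two rules, one based on inverse propensity weights and the other on normalized weights.

A proof of that theorem has three tasks. It must control the estimation error uniformly over policies without losing a factor $\sqrt{\log n}$. It must make the error integrable over an unbounded range of outcomes. It must also deal with a random denominator that may vanish.

We accomplish the first two tasks with a single lemma on weighted sums of random signs. To prove it, we reveal the coordinates of the maximizing pattern one at a time, always taking the least predictable coordinate next. The entropy of the revealed coordinates controls both the remaining variance and the correlation with the signs, and counting patterns bounds that entropy. For the third task, we note that regret, being a difference of population welfares, is bounded whatever the sample. Samples with a small denominator therefore require no analysis of the estimator.

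Section 2 describes the welfare criterion. Section 3 defines the rules and states the bounds, and Section 4 concludes. Appendix A contains complete proofs.

### 1.1 Related Literature

The regret analysis of statistical treatment rules goes back to Manski (2004). Kitagawa and Tetenov (2018a) and Athey and Wager (2021) treat additive welfare over VC classes, the latter with bounds that depend on the variance of the scores. Among later studies of distributional objectives, Fan, Qi and Xu (2025) give asymptotic bounds for lower-tail welfare. Wan, Li and Wu (2026) analyze pessimistic rules, including normalized ones, with bounds that carry logarithmic factors.

The closest work is KT's own proof. It imports a maximal inequality for bounded VC-subgraph classes (their Lemmas A.3 and A.4). It extends that inequality to unbounded outcomes by conditioning on the number of large observations and bounding an inverse binomial moment (their Lemmas A.1, A.2 and A.5). The normalized rule receives a separate proof of several pages, based on a Bernstein inequality for suprema. We keep their reduction of regret to the integrated error of the estimated distribution function, and use none of these other ingredients. The ratio decomposition that we apply when the denominator is near one is standard; see, for example, Kallus (2018) for a similar restriction to that event.

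KT's argument for the unnormalized rule can be abbreviated by quoting the envelope form of the maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Doing so moves the work into a covering number theorem and a chaining theorem. This pair, originating in Dudley (1978) and sharpened by Haussler (1995), remains the standard way to remove the logarithm; see the account in Alon et al. (2026). Our Lemma A.1 does the work of both.

Up to its constant, the statement of Lemma A.1 is classical. We have not seen the proof given here, but its ingredients have precedents. Bounding selection bias by entropy is due to Russo and Zou (2016) and Xu and Raginsky (2017). Asadi, Abbe and Verdú (2018) and Zhou, Tian and Liu (2022) apply that idea at successive resolutions, and the latter recover the VC bound by way of covering numbers. Our martingale is a relative of their chains and of the sample size chaining of Hanneke and Moran (2026). Conditioning on a few coordinates to control the others appears in Haussler (1995) and, with entropy, in Raghavendra and Tan (2012). Cai et al. (2026) cap an increasing entropy potential by Sauer's lemma in their work on sample compression.

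## 2 Treatment Choice with Rank-Dependent Social Welfare

An individual has covariates $X\in\mathcal X$ and potential outcomes $Y_0,Y_1\ge 0$. A policy is a *decision set* $G\subset\mathcal X$ whose members receive treatment 1. It generates the outcome distribution $F_G=1-S_G$, where

$$S_G(y)\equiv P(Y_1>y,\ X\in G)+P(Y_0>y,\ X\notin G).$$

Its welfare, and its *regret* relative to a class $\mathcal G$ of feasible policies, are

$$W_\Lambda(G)\equiv\int_0^\infty\Lambda(F_G(y))\,dy,\qquad R(G)\equiv\sup_{G'\in\mathcal G}W_\Lambda(G')-W_\Lambda(G).$$

The assumptions in this section and the next are those of KT.

**Assumption 2.1 (SWF).** The function $\Lambda:[0,1]\to[0,1]$ is convex and non-increasing, $\Lambda(0)=1$, $\Lambda(1)=0$, and $L\equiv|\Lambda'(0)|<\infty$.

Every chord of $\Lambda$ then has slope in $[-L,0]$, so $\Lambda$ is $L$-Lipschitz.

A class of sets *shatters* a finite set if it picks out every subset of it. Its *VC-dimension* is the largest size of a shattered set. We apply the same terms to $B\subset\{0,1\}^n$, viewed as a class of subsets of $\{1,\dots,n\}$.

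**Assumption 2.2 (VC).** The VC-dimension of $\mathcal G$ is $v$, with $1\le v<\infty$.

## 3 EWM with Unnormalized and Normalized Weights

The planner observes $n$ independent copies $Z_i$ of $Z=(Y,D,X)$, where $D\in\{0,1\}$ is the treatment received and $Y=Y_D$. The propensity score $e(x)=P(D=1|X=x)$ is known. For fixed $\Upsilon<\infty$ and $\kappa\in(0,1/2]$, let $\mathcal P$ consist of all distributions with the following properties.

**Assumption 3.1.**

*(UCF) Unconfoundedness:* $(Y_0,Y_1)\perp D\mid X$.

*(TC) Tail Condition:* $\int_0^\infty\sqrt{P(Y_d>y)}\,dy\le\Upsilon$ for $d=0,1$.

*(SO) Strict Overlap:* $\kappa\le e(x)\le1-\kappa$ for all $x$.

Define the weights and the estimated survival function by

$$w_G(Z)\equiv\frac{D\,1\{X\in G\}}{e(X)}+\frac{(1-D)1\{X\notin G\}}{1-e(X)},\qquad \widehat S_G(y)\equiv\frac1n\sum_{i=1}^n w_G(Z_i)1\{Y_i>y\}.$$

Since outcomes are non-negative, the average weight is $m_G\equiv\widehat S_G(-1)$. The two estimators of $F_G$ are $\widehat F_G\equiv1-\widehat S_G$ and

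$$\widehat F^R_G(y)\equiv\begin{cases}1-\widehat S_G(y)/m_G&\text{if }m_G>0,\\ 1\{y\ge\min_iY_i\}&\text{if }m_G=0.\end{cases}$$

The *EWM rule* $\widehat G$ and the *normalized EWM rule* $\widehat G^R$ are any maximizers over $\mathcal G$ of, respectively,

$$\widehat W_\Lambda(G)\equiv\int_0^\infty\Lambda(\widehat F_G(y)\vee0)\,dy,\qquad \widehat W^R_\Lambda(G)\equiv\int_0^\infty\Lambda(\widehat F^R_G(y))\,dy.$$

Maximizers exist because each criterion takes finitely many values on a given sample. We adopt the usual convention, implicit in KT, that the rules and the suprema over $\mathcal G$ are measurable.

### 3.1 Regret Bounds and Their Optimality

The first theorem bounds the expected regret of both rules.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every $n\ge1$,*

$$\sup_{P\in\mathcal P}E_{P^n}\big[R(\widehat G)\big]\le105\,L\Upsilon\sqrt{\frac{v}{\kappa n}},\tag{3.1}$$

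$$\sup_{P\in\mathcal P}E_{P^n}\big[R(\widehat G^R)\big]\le630\,L\Upsilon\sqrt{\frac{v}{\kappa n}}.\tag{3.2}$$

*Proof.* See Appendix A.

KT's Theorem 3.1 bounds the same two quantities by

$$CL\frac\Upsilon\kappa\sqrt{\frac vn}\qquad\text{and}\qquad L\frac\Upsilon\kappa\left(C_1^R\sqrt{\frac vn}+4ne^{-C_2^R\kappa^2n}\right),$$

for $n>1$ and $n>C_3^R\left(\frac{1-\kappa}{\kappa}\right)^2v$ respectively, with universal constants. Because $\kappa^{-1/2}\le\kappa^{-1}$, both of their bounds follow, with $C=105$, $C_1^R=630$ and any positive $C_2^R,C_3^R$.

The second theorem shows that the improved dependence on overlap is the correct one. It is a standard application of Assouad's method (see Tsybakov, 2009, Chapter 2) to a variant of KT's construction, and it plays no role in the proof of Theorem 3.1.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold with $v\ge2$. Let $\Lambda$ be differentiable at $\tau\in(0,1]$, and let $e_0\in[\kappa,1/2]$. For every decision set $\widetilde G$ computed from the sample and every $n\ge(v-1)/(4\tau e_0)$,*

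$$\sup_{P\in\mathcal P}E_{P^n}\big[R(\widetilde G)\big]\ge\frac{\Upsilon|\Lambda'(\tau)|}{32}\sqrt{\frac{\tau(v-1)}{e_0n}}.\tag{3.3}$$

*Proof.* See Appendix A.

The choice $e_0=1/2$ implies KT's lower bound, their Theorem 3.2. The choice $e_0=\kappa$ shows that, for fixed $\Lambda$ and large $n$, both rules attain the minimax order in $\Upsilon$, $v$, $\kappa$ and $n$.

## 4 Conclusion

The regret guarantee for equality-minded EWM follows from pattern counting, the chain rule for entropy and symmetrization. A single bound on the estimated survival function serves two purposes. Integrated over positive thresholds, it controls the error in welfare. Evaluated at a negative threshold, it controls the normalizing constant. The upper bounds use convexity of $\Lambda$ only to obtain a Lipschitz constant, so they also cover Lipschitz rank-dependent criteria that are not equality-minded.

## A Appendix: Lemmas and Proofs

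Let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ be independent uniform signs, and let $\|\cdot\|$ be the Euclidean norm. A finitely valued random variable $T$ with probability mass function $p$ has entropy $H(T)=-E\log p(T)$. We use two basic facts: $H(T)$ is at most the logarithm of the number of values of $T$, and $H(T,T')=H(T)+H(T'|T)$.

We also need the counting lemma of Sauer (1972), in the following form. If $N(k,v)$ is the largest size of a subset of $\{0,1\}^k$ with VC-dimension at most $v$, then

$$N(k,v)\le\binom{k+v}{v}=\prod_{j=1}^k\Big(1+\frac vj\Big).\tag{A.1}$$

To recall the proof, delete the last coordinate. The shortened vectors have VC-dimension at most $v$, and those that had both extensions have VC-dimension at most $v-1$. Thus $N(k,v)\le N(k-1,v)+N(k-1,v-1)$. Induction from $N(0,v)=N(k,0)=1$ and Pascal's rule give (A.1).

The first lemma is the main step.

**Lemma A.1.** *If a nonempty $B\subset\{0,1\}^n$ has VC-dimension at most $v$, then for every $a\in\mathbb R^n$,*

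$$E\max_{b\in B}\sum_{i=1}^n\epsilon_ia_ib_i\le2\pi\sqrt v\,\|a\|.$$

*Proof of Lemma A.1.* By scaling, assume $\|a\|=1$. Let $b=b(\epsilon)$ be a maximizer and put $V\equiv(a_ib_i)_{i\le n}$, so that the quantity to be bounded is $E\langle\epsilon,V\rangle$.

Relabel the coordinates successively so that $b_k$ has the largest conditional entropy given its predecessors:

$$h_k\equiv H(b_k|b_1,\dots,b_{k-1})=\max_iH(b_i|b_1,\dots,b_{k-1}).$$

This order depends only on the distribution of $b$, so it is not random. Write $T_k\equiv(b_1,\dots,b_k)$, with $T_0$ constant. The martingale differences $u_k\equiv E[V|T_k]-E[V|T_{k-1}]$ are orthogonal and sum to $V-EV$.

The variance of a Bernoulli variable is at most half its entropy, because $-\log t\ge1-t$. Hence, for each $l$,

$$\sum_{j\ge l}E\|u_j\|^2=\sum_ia_i^2\,E\,\mathrm{Var}(b_i|T_{l-1})\le\frac{h_l}2.$$

Put $U_k\equiv\sum_{j\le k}\sqrt j\,u_j$. Summing the last inequality over $l\le k$ and using the chain rule gives

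$$E\|U_k\|^2=\sum_{j\le k}j\,E\|u_j\|^2\le\frac{H(T_k)}2.\tag{A.2}$$

Now $U_k=\phi(T_k)$ for some function $\phi$. Let $p$ be the probability mass function of $T_k$. Since $\cosh s\le e^{s^2/2}$,

$$E\Big[p(T_k)\,e^{2\langle\epsilon,U_k\rangle-2\|U_k\|^2}\Big]\le\sum_tp(t)\,E\Big[e^{2\langle\epsilon,\phi(t)\rangle-2\|\phi(t)\|^2}\Big]\le1.$$

Taking logarithms and applying Jensen's inequality yields $E\langle\epsilon,U_k\rangle\le\frac12H(T_k)+E\|U_k\|^2$. By (A.2) and (A.1), for every $k\le n$,

$$\sum_{j\le k}\sqrt j\,E\langle\epsilon,u_j\rangle\le H(T_k)\le\sum_{j\le k}\log\Big(1+\frac vj\Big).\tag{A.3}$$

Multiply (A.3) by $k^{-1/2}-(k+1)^{-1/2}$ for $k<n$ and by $n^{-1/2}$ for $k=n$, and add. The $j$-th term on each side receives total weight $j^{-1/2}$. As $E\langle\epsilon,EV\rangle=0$, we obtain

$$E\langle\epsilon,V\rangle=\sum_{j\le n}E\langle\epsilon,u_j\rangle\le\sum_{j\le n}\frac{\log(1+v/j)}{\sqrt j}\le\int_0^\infty\frac{\log(1+v/t)}{\sqrt t}\,dt.$$

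After substituting $t=vs^2$ and integrating by parts, the integral equals $4\sqrt v\int_0^\infty(1+s^2)^{-1}ds=2\pi\sqrt v$. □

The second lemma transfers this bound to the survival function by the usual symmetrization. Fix $P\in\mathcal P$ and define

$$\Delta(y)\equiv\sup_{G\in\mathcal G}|\widehat S_G(y)-S_G(y)|,\qquad q(y)\equiv\sum_{d=0,1}\sqrt{P(Y_d>y)},\qquad\rho\equiv(8\pi+1)\sqrt{\frac v{\kappa n}}.$$

**Lemma A.2.** *For every $y\in\mathbb R$, $E\Delta(y)\le\rho\,q(y)$.*

*Proof of Lemma A.2.* Write $f_G(Z)\equiv w_G(Z)1\{Y>y\}$ as

$$f_G(Z)=g(Z)\,1\{D=1_G(X)\},\qquad g(Z)\equiv\Big[\frac D{e(X)}+\frac{1-D}{1-e(X)}\Big]1\{Y>y\}.$$

By (UCF), $Ef_G(Z)=S_G(y)$. By (UCF) and (SO),

$$\sigma^2\equiv Eg(Z)^2=E\Big[\frac{1\{Y_1>y\}}{e(X)}+\frac{1\{Y_0>y\}}{1-e(X)}\Big]\le\frac{q(y)^2}\kappa.$$

Given the sample, the vectors $(1\{D_i=1_G(X_i)\})_{i\le n}$, $G\in\mathcal G$, have VC-dimension at most $v$: they arise from $(1_G(X_i))_{i\le n}$ by flipping the coordinates with $D_i=0$. So Lemma A.1 applies to them with $a_i=g(Z_i)$.

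Let $\xi_G\equiv\widehat S_G(y)-S_G(y)$, and let $(Z_i')$ be an independent copy of the sample, with $\epsilon$ independent of both. Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$ give, for either choice of sign,

$$\begin{aligned}E\sup_G(\pm\xi_G)&\le\frac1nE\sup_G\sum_i\epsilon_i\big(f_G(Z_i)-f_G(Z_i')\big)\le\frac2nE\sup_G\sum_i\epsilon_if_G(Z_i)\\&\le\frac{4\pi\sqrt v}nE\Big(\sum_ig(Z_i)^2\Big)^{1/2}\le4\pi\sigma\sqrt{\frac vn}.\end{aligned}$$

For any fixed $G_0\in\mathcal G$, we have $\Delta(y)\le\sup_G\xi_G+\sup_G(-\xi_G)+|\xi_{G_0}|$ and $E|\xi_{G_0}|\le\sigma/\sqrt n$. Adding the three bounds proves the lemma. □

*Proof of Theorem 3.1.* Put $A\equiv\int_0^\infty\Delta(y)\,dy$ and $\delta\equiv\Delta(-1)=\sup_G|m_G-1|$. We have $\int_0^\infty q(y)\,dy\le2\Upsilon$ by (TC), and $q(-1)=2$. Lemma A.2 therefore gives

$$EA\le2\Upsilon\rho,\qquad E\delta\le2\rho.\tag{A.4}$$

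If a criterion is uniformly within $\eta$ of $W_\Lambda$ on $\mathcal G$, its maximizer has regret at most $2\eta$. Since $\Lambda$ is $L$-Lipschitz and truncation at zero cannot move $\widehat F_G(y)$ away from $F_G(y)$, the criterion $\widehat W_\Lambda$ is uniformly within $LA$ of $W_\Lambda$. Thus $ER(\widehat G)\le4L\Upsilon\rho$, which proves (3.1) because $4(8\pi+1)<105$.

For the normalized rule, note that $S_G\le q$, so $\int_0^\infty S_G(y)\,dy\le2\Upsilon$. We claim that in every sample

$$R(\widehat G^R)\le4L(A+2\Upsilon\delta).\tag{A.5}$$

If $\delta\le1/2$, then $m_G\ge1/2$ for all $G\in\mathcal G$, and

$$|\widehat F_G^R(y)-F_G(y)|=\frac{|\widehat S_G(y)-m_GS_G(y)|}{m_G}\le2\big(\Delta(y)+\delta S_G(y)\big).$$

Hence $\widehat W_\Lambda^R$ is uniformly within $2L(A+2\Upsilon\delta)$ of $W_\Lambda$, and (A.5) follows.

If $\delta>1/2$, we use $\Lambda(1)=0$ to get $0\le W_\Lambda(G)\le L\int_0^\infty S_G(y)\,dy\le2L\Upsilon$ for every $G$. Every policy then has regret at most $2L\Upsilon\le4L\Upsilon\delta$, and (A.5) holds again.

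By (A.4) and (A.5), $ER(\widehat G^R)\le24L\Upsilon\rho$. This proves (3.2) because $24(8\pi+1)<630$. □

*Proof of Theorem 3.2.* Let $\mathcal G$ shatter $\{x_1,\dots,x_v\}$. Give mass $p\equiv\tau/(v-1)$ to each $x_j$ with $j<v$. Give the remaining mass to $x_v$, where $Y_0=Y_1=\Upsilon$. Let $D$ be Bernoulli with mean $e_0$, independent of everything else, and set $\gamma\equiv(4npe_0)^{-1/2}\le1$. For $s\in\{-1,1\}^{v-1}$ and $j<v$, let $Y_0/\Upsilon$ and $Y_1/\Upsilon$ given $X=x_j$ be independent Bernoulli variables with means $1/2$ and $(1+s_j\gamma)/2$. Each resulting distribution $P_s$ belongs to $\mathcal P$.

Under $P_s$, every policy has $W_\Lambda(G)=\Upsilon\Lambda(F_G(0))$ and $F_G(0)\le\tau$. It is optimal, and feasible, to treat $x_j$ exactly when $s_j=1$. Each wrong assignment raises $F_G(0)$ by $p\gamma/2$. By convexity, it lowers welfare by at least $\Upsilon|\Lambda'(\tau)|p\gamma/2$.

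If $s$ and $s'$ differ only at $j$, the two distributions of one observation satisfy

$$\alpha\equiv\sum_z\sqrt{P_s(z)P_{s'}(z)}=1-pe_0\big(1-\sqrt{1-\gamma^2}\big)\ge1-\frac1{4n}.$$

The probabilities that $\widetilde G$ assigns $x_j$ wrongly under $P_s$ and under $P_{s'}$ sum to at least $\sum\min(P_s^n,P_{s'}^n)$, the sum running over samples. By the Cauchy–Schwarz inequality, this is at least $\alpha^{2n}/2\ge1/4$. Averaged over $s$, the expected number of wrong assignments is therefore at least $(v-1)/8$. The average expected regret is at least $\Upsilon|\Lambda'(\tau)|\tau\gamma/16$, which is the right-hand side of (3.3). □
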